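# Hard Shape Constraints Bring Back the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotonicity and convexity are imposed on kernel machines in the expectation that correct side information can only help. We show that enforcing either at all points can remove almost the whole benefit of Sobolev smoothness. Without constraints, $M$ features approximate targets in $H^s(\mathbb R^d)$, $s=\theta d$, at the rate $M^{-\theta}$. With a hard constraint that the target satisfies, the best exponent over all linear models jumps at $\theta=1/2$. Above this value it tends to $\theta$ as $d$ grows, and below it is $O(\log d/d)$, whatever the kernel, basis or solver. For Gaussian kernels, the constraint lowers the approximation order from $s$ to $(s-d/2)_++O(\log d)$. We also give a fixed regression function that Gaussian ridge regression learns at the rate $N^{-1/4}$, while its constrained version has error at least $N^{-O(\log d/d)}$ for every bandwidth and every regularization parameter above a fixed power of $1/N$. All these lower bounds come from an explicit rational function with one singular point.

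**Keywords:** shape-constrained optimization, reproducing kernel Hilbert space, shape-preserving widths, curse of dimensionality

## 1. Introduction

Smoothness is the classical remedy for high dimension. A function of $d$ variables with $s$ square-integrable derivatives can be approximated at the rate $M^{-s/d}$ with $M$ fixed features, and learned at the rate $N^{-s/(2s+d)}$ from $N$ samples. Neither exponent degenerates when $s$ is proportional to $d$. Gaussian kernel ridge regression nearly attains the second rate, even for targets outside its reproducing kernel Hilbert space (RKHS; Eberts and Steinwart, 2013).

A second kind of prior knowledge concerns shape. Aubin-Frankowski and Szabó (2022) showed how to enforce affine semidefinite (SDP) inequalities on derivatives at every point of a compact set, for models in an RKHS. Sum-of-squares methods have a similar goal (Marteau-Ferey et al., 2020; Curmei and Hall, 2021; Muzellec et al., 2022). Aubin-Frankowski and Szabó measure their method against the exactly constrained problem, and the curse of dimensionality they report comes from covering the constraint set. Their choice of an RKHS rests in part on its approximation power. This leaves an earlier question open: *how much of that power survives the constraint, even when it is handled exactly?*

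In one variable, monotone and convex polynomials achieve the unconstrained uniform rate on $C^s$ (DeVore, 1977; Kopotun et al., 2011). Constraints on higher derivatives can cause a loss (Konovalov and Leviatan, 2003). On $C^s$, such a loss cannot exceed the order of the constraint, because adding a small strictly feasible function restores feasibility (Shisha, 1965). Much less is known in several variables; see Shvedov (1981), Kaire and Prymak (2023) and Bondarenko et al. (2026), and see Choné and Le Meur (2001) for a failure specific to piecewise linear elements.

In statistics, a correct constraint can increase the risk in finite-dimensional models (Al-Ghattas, 2026; Freyberger and Kappenberg, 2026), and convex least squares can be suboptimal for $d\ge5$ (Kur et al., 2024). Monotone and convex functions also suffer from a curse of dimensionality when no smoothness is assumed (Hinrichs et al., 2011). In contrast, the targets studied here are easy, and the difficulty is created by the constraint on the model.

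Our **contributions**, which hold for both monotonicity and convexity, are as follows.

1. We construct a rational function whose single singular point forces every smooth feasible approximant to be inaccurate along a set of codimension $O(\log d)$.
2. We prove a discontinuous transition at $s=d/2$ for the best rate achievable by any linear model. For example, accuracy $\epsilon$ on $H^{d/4}$ takes $O(\epsilon^{-4})$ features without the constraint and $\epsilon^{-\Omega(d/\log d)}$ with it.
3. We determine the constrained approximation order of Gaussian kernels up to an additive logarithm.
4. We show that constrained Gaussian ridge regression incurs this loss at a fixed target, and that tuning does not remove it.

| Result | Content |
|---|---|
| Theorem 1 | a monotone convex function that resists feasible smoothing |
| Theorem 2 | transition at $s=d/2$ for all linear models |
| Corollary 3 | lower bound for estimators, with any kernel |
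| Theorem 4 | constrained approximation order of Gaussian kernels |
| Theorem 5 | lower bound for constrained ridge regression |

*Table 1: Overview of the results.*

**Structure of the paper.** Section 2 defines the quantities studied, and Section 3 gives the construction. Sections 4 and 5 apply it to linear models and to Gaussian kernel machines. Section 6 concludes. The proofs are in Appendix A.

**Notation.** We write $\mathcal K=[-1,1]^d$, $\|\cdot\|$ for the norm of $L^2(\mathcal K)$, and $\operatorname{avg}_B$ for the mean over a set $B$. For a function $u$, let $u^\flat=\min(|u|,1)$. The symbol $C_0$ denotes an absolute constant. The positive constants $c$ and $C$ may change from line to line and may depend on fixed parameters such as $d$ and $s$. All rates are therefore statements about exponents, with $d$ fixed.

## 2. Problem Formulation

**Constraints.** Let $\mathbf D_1g=\operatorname{diag}(\nabla g)$ and $\mathbf D_2g=\nabla^2g$. For $r\in\{1,2\}$ and a cube $Q$, set
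$$\mathcal C_r(Q)=\{g\in L^2(Q):\ \mathbf D_rg\succcurlyeq0\text{ in the interior of }Q\},$$
with derivatives taken in the sense of distributions. These are the closed convex cones of coordinatewise nondecreasing functions and of convex functions. Our targets form the class
$$\mathcal T_r^s=\{f:\ \|f\|_{H^s(\mathbb R^d)}\le1,\ f\in\mathcal C_r(2\mathcal K)\}.$$
Since the targets are feasible on the larger cube $2\mathcal K$, boundary effects play no role.

**Linear models.** The shape-preserving width of this class is
$$\mathcal E_M=\inf_{\dim\mathcal V\le M}\ \sup_{f\in\mathcal T_r^s}\ \operatorname{dist}\big(f,\mathcal V\cap\mathcal C_r(\mathcal K)\big),$$
where $\mathcal V$ ranges over the subspaces of $L^2(\mathcal K)$. Let $\beta_r(s,d)$ be the supremum of all $\beta$ with $\mathcal E_M=O(M^{-\beta})$.

**Gaussian kernels.** The RKHS $\mathcal F_h$ of the kernel $e^{-|z-z'|^2/(2h^2)}$ on $\mathbb R^d$ satisfies
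$$\|g\|_h^2=c_d\,h^{-d}\int|\hat g(\xi)|^2e^{h^2|\xi|^2/2}\,d\xi,\qquad \|g\|_{C^\mu}\le C_\mu\max(1,h^{-\mu})\|g\|_h.\tag{1}$$
The inequality follows from the reproducing property for derivatives. Let $\alpha_r(s,d)$ be the supremum of all $\alpha$ with the following property: for each $f\in\mathcal T_r^s$ there are $A>0$ and functions $g_h\in\mathcal F_h\cap\mathcal C_r(\mathcal K)$ such that
$$\|g_h\|_h=O(h^{-A}),\qquad\|f-g_h\|=O(h^\alpha)\qquad(h\to0).$$

**Remarks:**

- *Unconstrained benchmark.* If the approximant need not be feasible, Fourier truncation achieves $\beta=s/d$ and $\alpha=s$.
- *Scope.* The space $\mathcal V$ may consist of kernel sections, Nyström or random features, splines or polynomials. The approximant may depend nonlinearly on $f$. A tightening only shrinks the feasible set, so lower bounds on the approximation error apply to all tightenings.

## 3. Constraints That Propagate a Point Singularity

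Fix $d\ge7$. Let $m$ be the least integer with $2^m+m+4\ge d$, and put $k=d-m-4$, so that $2\le k\le2^m$. Call an integer $p$ *admissible* if $p\ge\max(m,13-m)$, and set
$$\sigma=m+3p-4,\qquad\kappa=\sigma+\frac{m+5}2.\tag{2}$$
For the least admissible $p$, we have $\sigma<\kappa\le13\log_2d$.

Write $z=(x,t)$ with $x\in\mathbb R^k$ and $t=(t_0,\dots,t_n)$, where $n=m+3$. Let $p_l=2$ for $1\le l\le m$, and $p_l=p$ for $m<l\le n$. With each node $\nu$ of the grid $\mathcal N=\prod_{l=1}^n\{0,\dots,p_l-1\}$ we associate the line $\ell_\nu=\mathbb R(1,\nu)$ and the form
$$L_\nu(t)=\prod_{l=1}^n\ \prod_{0\le i<p_l,\ i\ne\nu_l}(t_l-it_0).$$
This form has degree $\sigma+1$ and vanishes on all the lines except $\ell_\nu$.

Choose nodes $\nu^1,\dots,\nu^k$ whose projections on the first $m$ coordinates are distinct. All the $L_\nu$ agree when $t_0=0$. Hence $\pi_j=(L_0-L_{\nu^j})/t_0$ is a form of degree $\sigma$. The singular part of our function is
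$$R(x,t)=\frac{t_0L_0(t)+\sum_{j=1}^kx_j^2\,\pi_j(t)}{|t|^2+|x|^2},\qquad R(0)=0.\tag{3}$$
To make it feasible, define
$$\omega_j(t)=\prod_{l=1}^m\big(t_l-(1-\nu_l^j)t_0\big)^2+\sum_{l=1}^n\prod_{i=0}^{p_l-1}(t_l-it_0)^2,\qquad W_j(t)=\omega_j(t)+|t|^{2(\sigma-p-4)},$$
$$\Theta(x)=49k+1-\sum_{l=1}^k(x_l+4)^2,\qquad b_j(x)=7x_j+\frac{x_j^2}{\Theta(x)},$$
and finally
$$f_\star(x,t)=R(x,t)+A_1\sum_{j=1}^kW_j(t)\,b_j(x)+A_2\sum_{l=0}^n(t_l+4)^2.\tag{4}$$

**Theorem 1 (An obstruction to feasible smoothing).** *Let $d\ge7$ and let $p$ be admissible. For suitable $A_1,A_2>0$, the following statements hold.*

1. *Shape: $f_\star$ is nondecreasing and convex on $3\mathcal K$. Both $\mathbf D_1f_\star$ and $\mathbf D_2f_\star$ are positive definite wherever $t\ne0$.*
2. *Smoothness: $f_\star$ extends from $3\mathcal K$ to a compactly supported $C^2$ function that lies in $H^s(\mathbb R^d)$ for every $s<\sigma+d/2$.*
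3. *Obstruction: for every integer $\mu>\sigma$ there is $c>0$ such that every nondecreasing or convex $g\in C^\mu(\mathcal K/2)$ satisfies*
$$\big\|(f_\star-g)^\flat\big\|_{L^2(\mathcal K/2)}\ge c\,\big(1+\|g\|_{C^\mu(\mathcal K/2)}\big)^{-\kappa/(\mu-\sigma)}.\tag{5}$$

*Proof idea.* On the lines $\ell_\nu$, the function $R(0,\cdot)$ agrees with no polynomial, although it agrees with $\pi_j$ once $\ell_{\nu^j}$ is removed. A smooth $g$ must therefore err at some point $(0,t^*)$ near the origin, with $t^*$ on one of the lines. For each such $t^*$, the function $f_\star(\cdot,t^*)$ is almost constant on a whole hyperplane $\{x_j=0\}$. Either shape constraint then spreads the error over that hyperplane. The $k$ hyperplanes have only the origin in common, which allows $f_\star$ to be smooth everywhere else.

**Remarks:**

- *Size of the loss.* Cutting off $R$ in a ball of radius $a$ gives an unconstrained approximant with $C^\mu$ norm $O(a^{\sigma-\mu})$ and error $O(a^{\sigma+d/2})$. By (5), a feasible function with the same norm has error at least $ca^\kappa$. The two exponents differ by $(k-1)/2=d/2-O(\log d)$. Table 2 gives examples.
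- *Origin of the ingredients.* The linear relation among the lines is the classical Cayley–Bacharach relation for a grid. Attaching one new variable to each of exponentially many low-degree forms resembles the construction of ideals of large projective dimension by McCullough (2011).

| $d$ | 7 | 41 | 139 | 1038 |
|---|---|---|---|---|
| order achieved without the constraint, $\sigma+d/2$ | 36.5 | 45.5 | 93.5 | 555 |
| upper bound on the order with it, $\kappa$ | 36 | 30 | 30 | 43.5 |

*Table 2: Approximation orders for $f_\star$ with the least admissible $p$.*

## 4. Linear Models

Theorem 1 concerns smooth approximants, while a general linear model may contain arbitrarily rough functions. An averaging argument converts a bound on the dimension into a bound on derivatives.

**Theorem 2 (Transition at $s=d/2$).** *Let $r\in\{1,2\}$ and $s\ge4$.*

1. *In all cases, $2/d\le\beta_r(s,d)\le s/d$.*
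2. *If $s>d/2+r$, then $\beta_r(s,d)\ge(s-r)/d$.*
3. *If $s<d/2$, there is a probability distribution on $\mathcal T_r^s$ such that, for every $M\ge1$ and every subspace $\mathcal V\subset L^2(\mathcal K)$ of dimension at most $M$,*
$$\Big(\mathbb E_f\operatorname{dist}\big(f,\mathcal V\cap\mathcal C_r(\mathcal K)\big)^2\Big)^{1/2}\ge c\,M^{-\frac{C_0\log s}{d-2s}}.\tag{6}$$

*In particular,*
$$\lim_{d\to\infty}\beta_r(\theta d,d)=\begin{cases}0&\text{if }0<\theta<1/2,\\ \theta&\text{if }\theta>1/2.\end{cases}$$

*Proof idea.* Parts 1 and 2 follow from classical tools, and part 3 is the new statement. We place $f_\star$ in about $2s$ variables and shear it randomly along the others. We then undo the shears on the approximants and average the results. The average is still feasible. By the smoothing effect of Radon-type transforms, it has about $d/2-s$ derivatives of size $O(\sqrt M)$, so (5) applies.

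**Corollary 3 (Estimators with any kernel).** *Let $4\le s<d/2$. Suppose an estimator $\hat g$ takes values in $\mathcal V\cap\mathcal C_r(\mathcal K)$, where $\dim\mathcal V\le M$. The space $\mathcal V$ may depend on the sample inputs, whose law is independent of the target, but not on the responses. Then $\sup_{f\in\mathcal T_r^s}(\mathbb E\|\hat g-f\|^2)^{1/2}$ is at least the right-hand side of (6).*

**Remarks:**

- *Representer theorems.* For a given kernel and covering, the solution of Aubin-Frankowski and Szabó (2022) lies in a space of this kind. Corollary 3 also applies to any future method with a representer space that does not depend on the responses. If $s=d/4$ and $M$ is bounded by a fixed power of $N$, the error is at least of order $N^{-O(\log d/d)}$, against $N^{-1/6}$ without the constraint.
- *What escapes the bound.* The $L^2$ projection of an unconstrained estimator on $\mathcal C_r(\mathcal K)$ is feasible and at least as accurate. The data therefore contain enough information. The obstruction is that no small linear space contains the feasible functions one needs.

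## 5. Gaussian Kernel Machines

Above the transition, the spaces in part 2 of Theorem 2 lose at most $r$ derivatives. Gaussian kernels continue to lose about $d/2$.

**Theorem 4 (Constrained approximation order).** *For $r\in\{1,2\}$, $d\ge7$ and $s\ge4$,*
$$\max\Big(2,\ s-\frac d2-r\Big)\le\alpha_r(s,d)\le\Big(s-\frac d2\Big)_++C_0\log\min(s,d).$$

One might hope to compensate with a smaller bandwidth. To examine this, let $X_1,\dots,X_N$ be independent and uniform on $\mathcal K$. Let $Y_i=f_\star(X_i)+\varepsilon_i$, where the $\varepsilon_i$ are independent random signs, independent of the inputs. Consider the exactly constrained estimator
$$\hat g_{h,\lambda}=\operatorname*{arg\,min}_{g\in\mathcal F_h\cap\mathcal C_r(\mathcal K)}\mathcal L(g),\qquad\mathcal L(g)=\frac1N\sum_{i=1}^N\big(Y_i-g(X_i)\big)^2+\lambda\|g\|_h^2.$$

**Theorem 5 (Constrained ridge regression).** *Let $d\ge7$, $r\in\{1,2\}$ and $A>0$. Take the least admissible $p$, so that $\kappa\le13\log_2d$. With probability tending to one as $N\to\infty$,*
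$$\big\|(\hat g_{h,\lambda}-f_\star)^\flat\big\|\ge N^{-4\kappa/d}\qquad\text{simultaneously for all }h>0\text{ and }\lambda\ge N^{-A}.$$

*Proof idea.* If $h\ge N^{-3/d}$, the estimator is smooth and (5) applies. For smaller $h$, it either shrinks too much or fits the noise at the scale of the spacing between inputs. This second mechanism is familiar from the suboptimality of convex least squares (Kur et al., 2024).

**Remarks:**

- *Comparison with the unconstrained estimator.* Eberts and Steinwart (2013) prove the following for bounded responses, uniform inputs and bounded targets in $H^s(\mathbb R^d)$, $s\ge1$. With $h=N^{-1/(2s+d)}$ and $\lambda=1/N$, the unconstrained estimator, clipped at a bound on the responses, has error $O_{\mathbb P}(N^{-s/(2s+d)+\zeta})$ for every $\zeta>0$. Since $f_\star\in H^s$ for some $s>d/2$, its error is $o_{\mathbb P}(N^{-1/4})$ in every dimension. Theorem 5 bounds the truncated error, so it also holds after clipping.
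- *Data-driven tuning.* The bound is uniform in $(h,\lambda)$, so it covers cross-validation and oracle choices.
- *Moderate dimensions.* The exponent $4\kappa/d$ is below $1/4$ only for large $d$. With the tuning just quoted, however, (1) and (5) give a constrained error of at least $N^{-\kappa/(2s+d)-o(1)}$. For $\kappa<s<\sigma+d/2$, this is a polynomial loss in every dimension $d\ge7$.

## 6. Conclusions

Below smoothness $d/2$, a hard monotonicity or convexity constraint turns a dimension-free exponent into one of order at most $\log d/d$, for every linear model. Better coverings or conic reformulations cannot prevent this. Avoiding the loss requires further assumptions on the target, or a representation that adapts to the responses.

These are worst-case results, and they rely on a target for which the constraint is nearly active on a large set. One gap remains. For $s\le d/2$, we have $2\le\alpha_r(s,d)\le C_0\log s$, and we do not know whether this order stays bounded as $s$ grows.

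## Appendix A. Proofs

Section A.1 contains two auxiliary lemmas, which are used in Section A.2. We fix three functions throughout:

- a smooth $\chi$ with values in $[0,1]$, equal to $1$ near the origin and compactly supported in the open unit ball;
- an even Schwartz function $\psi\ge0$ with integral $1$ and spectrum in the unit ball, with $\psi_h=h^{-d}\psi(\cdot/h)$;
- a Schwartz function $q$ with compact spectrum such that $\mathbf D_1q\succcurlyeq I$ and $\mathbf D_2q\succcurlyeq I$ on $2\mathcal K$.

The last one exists by approximating $\sum_l(z_l+4)^2$ in $C^2(2\mathcal K)$.

### A.1 Auxiliary Lemmas

**Lemma 6 (Value at the center).**

*(a) If $u$ is continuous and nondecreasing or convex on an axis-parallel box $B$ centered at $0$, then $u^\flat(0)\le C\operatorname{avg}_Bu^\flat$.*

*(b) If $u$ is $C^\mu$ on a ball $B$ of radius $\rho$ centered at $0$, then $u^\flat(0)\le C\operatorname{avg}_Bu^\flat+C\rho^\mu\sup_B|\nabla^\mu u|$.*

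*The constants depend only on the dimension and on $\mu$.*

**Proof.** A nondecreasing $u$ satisfies $|u|\ge|u(0)|$ on one orthant of $B$. For convex $u$ and $y\in B$,
$$2u(y/2)-u(y)\le u(0)\le\tfrac12\big(u(y)+u(-y)\big).$$
In case (b), the $\mu$-th finite difference with step $y/\mu$ gives
$$|u(0)|\le\sum_{i=1}^\mu\binom\mu i|u(iy/\mu)|+C\rho^\mu\sup_B|\nabla^\mu u|.$$
In the last two cases, use the subadditivity of $\min(\cdot,1)$ and average over $y\in B$. ∎

**Lemma 7 (Positive smoothing).** *Let $u\in\mathcal C_r(2\mathcal K)$ have norm at most $1$ in $L^2(\mathbb R^d)$, or in $L^2$ of the torus $\mathbb R^d/8\mathbb Z^d$. Then $\psi_h*u+Ch^2q\in\mathcal C_r(\mathcal K)$ for $h\le1$, with $C$ independent of $u$ and $h$.*

**Proof.** The function $(\chi\psi_h)*u$ is a nonnegative combination of translates of $u$ that are feasible on $\mathcal K$. The tail $(1-\chi)\psi_h$ is $O(h^2)$ in every Schwartz seminorm. Its convolution with $u$ therefore has $C^2$ norm $O(h^2)$, which the term $Ch^2q$ absorbs. ∎

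### A.2 Proofs of Our Results

#### A.2.1 Proof of Theorem 1

**Step 1 (vanishing on the lines).** For $t\ne0$, let $v(t)=t_0L_0(t)/|t|^2$ and $\gamma_j=\pi_j-v$. Both are smooth and homogeneous of degree $\sigma$, and (3) becomes
$$R=v(t)+\sum_jx_j^2G_j,\qquad G_j=\frac{\gamma_j(t)}{|x|^2+|t|^2}.\tag{7}$$
On every line $\ell_\nu$ we have $v=L_0/t_0$. Indeed, both sides vanish if $\nu\ne0$, and $|t|=|t_0|$ if $\nu=0$. Thus $\gamma_j=-L_{\nu^j}/t_0$ on the lines, and $\gamma_j$ vanishes on each $\ell_\nu$ with $\nu\ne\nu^j$.

The sum over $l$ in the definition of $\omega_j$ vanishes exactly on the union of the lines. On $\ell_\nu\setminus\{0\}$, the first product is nonzero exactly when $\nu$ and $\nu^j$ agree in their first $m$ coordinates. This has two consequences. On each line, at most one $\omega_j$ is nonzero. Moreover, $\gamma_j$ vanishes at every nonzero zero of $\omega_j$.

Near a unit vector of $\ell_\nu$ at which $\omega_j=0$, we have
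$$\omega_j\ge c\sum_l(t_l-\nu_lt_0)^2\ge c\operatorname{dist}(t,\ell_\nu)^2\ge c\gamma_j^2.$$
By compactness, $\gamma_j^2\le C\omega_j$ on the unit sphere. Since $\omega_j$ is a sum of squares of forms of degree at most $p$, we have $\omega_j(t)\ge c|t|^{2p}\omega_j(t/|t|)$ for bounded $t$. Hence, on $3\mathcal K$,
$$|\gamma_j(t)|\le C|t|^{\sigma-p}\sqrt{\omega_j(t)}.\tag{8}$$

**Step 2 (smoothness).** We have $\Theta\ge1$ on $[-3,3]^k$, so $f_\star-R$ is smooth near $3\mathcal K$. The function $R$ is smooth away from $0$ and homogeneous of degree $\sigma>2$, so it is $C^2$. Its smooth dyadic piece at $|z|\asymp2^{-i}$ has $H^s$ norm $O(2^{-i(\sigma+d/2-s)})$. Summing over $i\ge0$ and applying a cutoff proves part 2.

**Step 3 (shape).** We work on $3\mathcal K$ with $t\ne0$. By (8) and homogeneity,
$$|\nabla_x^iG_j|\le C|t|^{\sigma-p-4}\sqrt{\omega_j}\le CW_j\quad(i\le2),\qquad|\nabla_t\nabla_x^iG_j|\le C|t|^{\sigma-4}\le C\sqrt{W_j}\quad(i\le1).$$
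For a direction $\xi\in\mathbb R^k$ and an index $l\le k$, put
$$S_j^2=\xi_j^2+x_j^2|\xi|^2,\qquad T=\sum_jW_jS_j^2,\qquad T_l=\sum_jW_j(\delta_{lj}+x_j^2).$$
Differentiating (7) gives
$$|\partial_{x_l}R|\le CT_l,\qquad|\partial_\xi^2R|\le CT,\qquad|\nabla_t\partial_\xi R|\le C\sqrt T.\tag{9}$$
Direct computation gives
$$\partial_{x_l}b_j=\Big(7+\frac{2x_j}\Theta\Big)\delta_{lj}+\frac{2(x_l+4)x_j^2}{\Theta^2}\ge c(\delta_{lj}+x_j^2),$$
$$\partial_\xi^2b_j=\frac2\Theta\Big(\xi_j-\frac{x_j\partial_\xi\Theta}\Theta\Big)^2+\frac{2x_j^2|\xi|^2}{\Theta^2}\ge cS_j^2,$$
and $|\partial_\xi b_j|\le CS_j$. Also $|\nabla W_j|\le C\sqrt{W_j}$, because $W_j$ is a sum of squares of polynomials.

By (9), we can choose $A_1$ so that $F=R+A_1\sum_jW_jb_j$ satisfies
$$\partial_{x_l}F\ge T_l,\qquad\partial_\xi^2F\ge2T,\qquad|\nabla_t\partial_\xi F|\le C\sqrt T.$$
The second derivative of $F$ in a direction $(\xi,\zeta)$ is then at least
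$$2T-C\sqrt T|\zeta|-C|\zeta|^2\ge T-C'|\zeta|^2.$$
Choose $2A_2>\max(C',\sup_{3\mathcal K}|\nabla_tF|)$. Since every $W_j$ is positive for $t\ne0$, both constraints hold strictly there. They hold at $t=0$ by continuity. This proves part 1.

**Step 4 (an error at one point).** Let $\Delta=g-f_\star$ and $\Gamma=1+\|g\|_{C^\mu(\mathcal K/2)}$. Put $a=\epsilon\,\Gamma^{-1/(\mu-\sigma)}$, where $\epsilon\in(0,1)$ is a small constant independent of $g$. Then $a\le\epsilon$ and $\Gamma a^\mu\le\epsilon a^\sigma$.

Choose $\vartheta_1,\dots,\vartheta_\mu$ with $\sum_i\vartheta_i\,i^e=\delta_{e\sigma}$ for $0\le e<\mu$. This is a Vandermonde system. Define
$$\Lambda u=\sum_{\nu\in\mathcal N}\frac1{L_\nu(1,\nu)}\sum_{i=1}^\mu\vartheta_i\,u\big(ia(1,\nu)\big).$$
The functional $\Lambda$ annihilates every polynomial of degree less than $\mu$. Indeed, the inner sum keeps only the homogeneous part of degree $\sigma$. The outer sum is a tensor product of divided differences of total order $\sum_l(p_l-1)=\sigma+1$, so it annihilates that part. Taylor's theorem therefore gives
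$$|\Lambda g(0,\cdot)|\le C\Gamma a^\mu\le C\epsilon a^\sigma.$$

On the other hand, $f_\star(0,\cdot)$ is $v$ plus a quadratic, and $v(1,\nu)=L_0(1,0)\,\delta_{\nu0}$. Hence $\Lambda f_\star(0,\cdot)=a^\sigma$. For small $\epsilon$, one of the points $t^*=ia(1,\nu)$ must satisfy
$$\Delta^\flat(0,t^*)\ge ca^\sigma,\qquad a\le|t^*|\le Ca.\tag{10}$$

**Step 5 (propagation).** By Step 1, there is an index $j$ such that $\omega_i(t^*)=\gamma_i(t^*)=0$ for all $i\ne j$. Admissibility gives $2(\sigma-p-4)=\sigma+m+p-12\ge\sigma+1$, so $W_i(t^*)\le Ca^{\sigma+1}$ for these $i$.

Let $H=\{x\in[-\frac12,\frac12]^k:x_j=0\}$. On $H$, the terms with index $j$ in (4) and (7) vanish. Therefore
$$|f_\star(x,t^*)-f_\star(0,t^*)|\le Ca^{\sigma+1}\qquad(x\in H).$$
Apply Lemma 6(a) on $H$ to $x\mapsto g(x,t^*)-f_\star(0,t^*)$. For small $\epsilon$, (10) yields
$$\operatorname{avg}_H\Delta^\flat(\cdot,t^*)\ge ca^\sigma.\tag{11}$$

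**Step 6 (thickening).** Where $|t-t^*|\le a/2$, we have $|z|\ge a/2$. Hence $|\nabla^\mu\Delta|\le C\Gamma+Ca^{\sigma-\mu}\le Ca^{\sigma-\mu}$ there.

At each point of $H\times\{t^*\}$, apply Lemma 6(b) in the $m+5$ variables $(x_j,t)$, with radius $\tau a$. If the constant $\tau$ is small, the remainder $C\tau^\mu a^\sigma$ is at most half the bound in (11). So $\Delta^\flat$ has mean at least $ca^\sigma$ on a subset of $\mathcal K/2$ of volume $ca^{m+5}$. The Cauchy–Schwarz inequality gives
$$\|\Delta^\flat\|_{L^2(\mathcal K/2)}\ge ca^{\sigma+(m+5)/2}=ca^\kappa,$$
which is (5). ∎

#### A.2.2 Proof of Theorem 2

**Parts 1 and 2.** Multiply $f\in\mathcal T_r^s$ by a smooth cutoff equal to $1$ on $2\mathcal K$ and supported in $3\mathcal K$, and extend it with period $8$. Then $\psi_h*f$ lies in a fixed space of trigonometric polynomials of dimension $O(h^{-d})$. Since $\psi$ is even, $\|f-\psi_h*f\|\le Ch^2$. Adjoining $q$ to this space and using Lemma 7 gives $\beta_r\ge2/d$.

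For the upper bound, take $2M$ disjointly supported bumps $\chi_i=\chi((\cdot-z_i)/h)$ in $\mathcal K$, with $h\asymp M^{-1/d}$. For small constants $c,c'$ and all signs $\varepsilon_i$, the function
$$f=c\Big(q+c'h^s\sum_i\varepsilon_i\chi_i\Big)$$
belongs to $\mathcal T_r^s$. The bumps are orthogonal, so for independent random signs,
$$\mathbb E\operatorname{dist}(f,\mathcal V)^2\ge ch^{2s}\sum_i\operatorname{dist}(\chi_i,\mathcal V)^2\ge ch^{2s+d}(2M-M)\ge cM^{-2s/d}.\tag{12}$$

For part 2 we use Kashin's theorem in its multivariate form: for $s'>d/2$, there is an $M$-dimensional space that approximates the unit ball of $H^{s'}$ on the torus within $CM^{-s'/d}$ in $L^\infty$ (Kashin, 1977; Temlyakov, 2018, Chapter 3). Take $s'=s-r-\epsilon>d/2$. The Bessel potential of order $r+\epsilon$ maps $H^{s'}$ isomorphically onto $H^s$, and maps $L^\infty$ boundedly into $C^r$. The image of Kashin's space therefore approximates $f$ within $CM^{-s'/d}$ in $C^r$. Adding $CM^{-s'/d}q$ restores feasibility. Now let $\epsilon\to0$.

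**Part 3, Step 1 (the distribution).** Let $D=\lceil2s\rceil$. Take $f_\star$ from Theorem 1 in dimension $D$, with the least admissible $p$. Then $f_\star\in H^s(\mathbb R^D)$, and $\sigma$ and $\kappa$ are at most absolute multiples of $\log s$.

If $d-2s<4\sigma+4$, then (12) implies (6) for large $C_0$. Otherwise, put $d'=d-D$ and $\mu=\lfloor d'/2\rfloor$, so that
$$2(\mu-\sigma)\ge d-2s-2-2\sigma\ge(d-2s)/2>0.\tag{13}$$

Write points of $\mathbb R^d$ as $(z,w)\in\mathbb R^D\times\mathbb R^{d'}$. Draw a matrix $B$ uniformly from $[0,\frac1{8d'}]^{D\times d'}$ and, independently, a vector $b$ uniformly from $[-\frac18,\frac18]^D$. Set
$$f_{B,b}(z,w)=f_\star(z+Bw+b).$$
This function is nondecreasing and convex on $2\mathcal K$. After a cutoff in $w$, its $H^s$ norm is bounded uniformly in $(B,b)$. A fixed multiple of it thus belongs to $\mathcal T_r^s$.

**Step 2 (averaging).** Let $g_{B,b}$ be the projection of $f_{B,b}$ on the closed convex cone $\mathcal V\cap\mathcal C_r(\mathcal K)$, extended by zero outside $\mathcal K$. It depends continuously on $(B,b)$, and $\|g_{B,b}\|\le\|f_{B,b}\|\le C$. With $w$ uniform on $[-1,1]^{d'}$, define
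$$\bar g(y)=\mathbb E_{B,b,w}\,g_{B,b}(y-Bw-b,\,w),\qquad y\in\mathbb R^D.$$
For $|y|_\infty<3/4$, all the arguments lie in $\mathcal K$. Hence $\bar g$ satisfies the constraint on that cube. Since $f_{B,b}(y-Bw-b,w)=f_\star(y)$, we also have
$$\|\bar g-f_\star\|_{L^2([-1/2,1/2]^D)}\le C\,\mathbb E\|g_{B,b}-f_{B,b}\|.\tag{14}$$

**Step 3 (the average is smooth).** Expand $g_{B,b}=\sum_ic_i(B,b)\varphi_i$ in an orthonormal basis of $\mathcal V$, and extend the $c_i$ and $\varphi_i$ by zero. Let $\hat c_i$ denote the Fourier transform in $b$. Then
$$\widehat{\bar g}(\xi)=C\sum_i\int\hat c_i(B,\xi)\,\hat\varphi_i(\xi,B^\top\xi)\,dB.$$
Given $\xi\ne0$, choose $l$ with $|\xi_l|$ maximal. As a function of the $l$-th row of $B$, the vector $\eta=B^\top\xi$ has Jacobian $|\xi_l|^{d'}$. Therefore
$$\int|\hat\varphi_i(\xi,B^\top\xi)|^2\,dB\le C|\xi|^{-d'}\int|\hat\varphi_i(\xi,\eta)|^2\,d\eta.$$
The Cauchy–Schwarz inequality and Plancherel's theorem now give
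$$\int|\xi|^{d'/2}\,|\widehat{\bar g}(\xi)|\,d\xi\le C\Big(\sum_i\iint|c_i|^2\,dB\,db\Big)^{1/2}\Big(\sum_i\|\varphi_i\|^2\Big)^{1/2}\le C\sqrt M.$$
Also $|\widehat{\bar g}|\le\|\bar g\|_{L^1}\le C$. It follows that $\|\bar g\|_{C^\mu}\le C\sqrt M$.

Combining (5), (13) and (14), we obtain
$$\mathbb E\|g_{B,b}-f_{B,b}\|\ge cM^{-\kappa/(2(\mu-\sigma))}\ge cM^{-2\kappa/(d-2s)}.$$
This proves (6). The limit in the theorem follows from the three parts. ∎

#### A.2.3 Proof of Corollary 3

Draw $f$ from the distribution in (6), independently of the inputs. Conditionally on $\mathcal V$, the error is at least $\operatorname{dist}(f,\mathcal V\cap\mathcal C_r(\mathcal K))$, and (6) applies. The supremum over $f$ is at least the average. ∎

#### A.2.4 Proof of Theorem 4

**Lower bound.** By (1), a function with bounded $L^2(\mathbb R^d)$ norm and spectrum in $\{|\xi|\le1/h\}$ has $\|\cdot\|_h\le Ch^{-d/2}$. For small $h$, Lemma 7 gives a feasible function of this kind with error $O(h^2)$.

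If $s>d/2+r$, let $f_h$ be the Fourier truncation of $f$ to $\{|\xi|\le1/h\}$. By the Cauchy–Schwarz inequality, $\|f-f_h\|_{C^r}\le Ch^{s-d/2-r}$. Thus $f_h+Ch^{s-d/2-r}q$ is feasible and has error $O(h^{s-d/2-r})$.

**Upper bound.** Apply Theorem 1 in dimension $D=\min(d,\lceil2s\rceil)$, with the least admissible $p$ for which $\sigma+D/2>s$. Since $\sigma$ increases in steps of $3$,
$$\kappa\le(s-d/2)_++C_0\log\min(s,d).$$
View $f_\star$ as a function of $d$ variables, cut it off and normalize it to obtain $f\in\mathcal T_r^s$.

Let $g_h$ be feasible with $\|g_h\|_h=O(h^{-A})$. Its average over the last $d-D$ variables is feasible, and by (1) it has $C^\mu$ norm $O(h^{-\mu-A})$. Then (5) gives
$$\|f-g_h\|\ge c\,h^{\kappa(\mu+A)/(\mu-\sigma)}.$$
Letting $\mu\to\infty$ shows that $\alpha_r\le\kappa$. ∎

#### A.2.5 Proof of Theorem 5

Write $\delta=N^{-1/d}$, $\hat g=\hat g_{h,\lambda}$ and $\Delta=\hat g-f_\star$. Throughout, $N$ is large, and no constant depends on $(h,\lambda)$.

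**Case 1: $h\ge\delta^3$.** The inequality $\mathcal L(\hat g)\le\mathcal L(0)$ gives $\|\hat g\|_h\le CN^{A/2}$. By (1) and (5),
$$\|\Delta^\flat\|\ge c\,N^{-\kappa(3\mu/d+A/2)/(\mu-\sigma)}.$$
For a sufficiently large fixed $\mu$, this exceeds $N^{-4\kappa/d}$.

**Case 2: $h<\delta^3$.** We assume $\|\Delta^\flat\|<\delta^3$ and derive a contradiction. This suffices, because $\delta^3\ge N^{-4\kappa/d}$. Put $S=\frac1N\sum_i\Delta^\flat(X_i)$.

*Step 1 (an event that does not depend on $h$ or $\lambda$).* Let $I$ be the set of indices $i$ such that $X_i\in[\frac12,\frac34]^d$ and no other input lies within distance $2\delta$ of $X_i$. Let $J$ be the set of indices with $\operatorname{dist}(X_i,\partial\mathcal K)\ge\delta^3$.

Put $\rho=\delta/\log N$. For $i\in J$, let $B_i\subset\mathcal K$ be the box centered at $X_i$ with half-sides $\min(\rho,1-|X_{i,l}|)$. Set
$$\Xi=\frac1N\sum_{i\in J}\frac{\mathbf 1_{B_i}}{|B_i|}.$$
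With probability tending to one,
$$\Big|\frac1N\sum_i\varepsilon_if_\star(X_i)\Big|\le\delta^3,\qquad N-\#J\le CN\delta^3,\qquad\#I\ge cN,\qquad\|\Xi\|\le\delta^{-1/2}.\tag{15}$$

The first two bounds follow from Chebyshev's inequality, since $d\ge7$. For the third, $\mathbb E\,\#I\ge2cN$, and moving one input changes $\#I$ by at most a constant, so McDiarmid's inequality applies. For the fourth, integrating one coordinate at a time gives
$$\sup_z\mathbb E\,\Xi(z)\le(C\log N)^d,\qquad\mathbb E\frac{\mathbf 1_{1\in J}}{|B_1|}\le(\rho^{-1}+C\log N)^d\le CN\log^dN.$$
Hence
$$\mathbb E\|\Xi\|^2\le\|\mathbb E\,\Xi\|^2+\frac1N\mathbb E\frac{\mathbf 1_{1\in J}}{|B_1|}\le C\log^{2d}N,$$
and Markov's inequality applies. From now on we work on the event (15).

*Step 2 (upper bound on $S$).* For $i\in J$, subtract from $\hat g$ the Taylor polynomial of $f_\star$ of degree $r-1$ at $X_i$. The result is feasible, and on $B_i$ it differs from $\Delta$ by at most $C\rho^r$. Lemma 6(a) gives
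$$\Delta^\flat(X_i)\le C\rho^r+C\operatorname{avg}_{B_i}\Delta^\flat.$$
Summing over $i$,
$$S\le C\rho^r+C\delta^3+C\|\Xi\|\,\|\Delta^\flat\|=o(\delta^r).\tag{16}$$

*Step 3 (the penalty is weak).* For bounded $y$ and all real $u$, we have $yu-u^2\le Cu^\flat$. The feasible set is a cone, so the derivative of $\tau\mapsto\mathcal L(\tau\hat g)$ vanishes at $\tau=1$. This gives
$$\lambda\|\hat g\|_h^2=\frac1N\sum_i\big(\varepsilon_i-\Delta(X_i)\big)\big(f_\star(X_i)+\Delta(X_i)\big)\le\delta^3+CS.$$
Moreover $\|\hat g\|\ge\|f_\star^\flat\|-\delta^3\ge c$, so $\|\hat g\|_h^2\ge ch^{-d}$ by (1). Together with (16), this shows that
$$\lambda h^{-d}=o(\delta^r).\tag{17}$$

*Step 4 (a better feasible function).* The constraints are strict for $f_\star$ on $[\frac14,1]^d$. For a small constant $c_1>0$, the function
$$u_0=f_\star+c_1\delta^r\sum_{i\in I}\varepsilon_i\,\chi\Big(\frac{\cdot-X_i}\delta\Big)$$
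therefore belongs to $\mathcal C_r(2\mathcal K)$, since the bumps have disjoint supports. Its Lipschitz constant and its $L^2(\mathbb R^d)$ norm are bounded. By (15), its empirical loss is at most $1-c\delta^r$.

By Lemma 7, the function $u=\psi_h*u_0+Ch^2q$ is feasible. It satisfies $|u-u_0|\le Ch\le C\delta^3$ and $\|u\|_h^2\le Ch^{-d}$. By (17),
$$\mathcal L(u)\le1-c\delta^r+o(\delta^r).$$
However, (16) gives
$$\mathcal L(\hat g)\ge\frac1N\sum_i\big(\varepsilon_i-\Delta(X_i)\big)^2\ge1-CS=1-o(\delta^r).$$
This contradicts the optimality of $\hat g$. ∎
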